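\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Qc}{\mathcal Q_{\mathcal X}(c)}
\newcommand{\Mc}{\mathcal M(\varepsilon,c)}

\begin{document}
\title{A Short Proof of the Dobrushin Bound\\ for Pointwise Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grosse, Saeidian, Oechtering and Skoglund bounded the Dobrushin coefficient
of every kernel whose pointwise maximal leakage (PML) is at most
$\varepsilon$ under all priors with minimum mass at least $c$. We prove their
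theorem directly from the definitions, with one triangle inequality and one
sum over the outputs. The argument needs no reduction to binary outputs, no
distinction between privacy regimes, and no two-point formula for the
Dobrushin coefficient. One explicit mechanism attains the bound for all
parameters. We also give a short proof for general alphabets.
\end{abstract}

\section{Introduction}
A local privacy mechanism is a Markov kernel $K$ that turns a secret $X$ into
a released value $Y$. Its statistical cost is often measured by the
\emph{Dobrushin coefficient} $\eta_\TV(K)$, the largest fraction of the total
variation distance between two input distributions that can survive the
mechanism. Under $\varepsilon$-local differential privacy (LDP), this fraction
is at most $(e^\varepsilon-1)/(e^\varepsilon+1)$ \cite{KOV}.

LDP excludes every kernel with an output that is possible for one input and
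impossible for another. To cover such kernels, Grosse et al.~\cite{GSOS}
require only that the \emph{pointwise maximal leakage} (PML) \cite{PML} be at
most $\varepsilon$ for priors giving mass at least $c$ to each of the $N$
inputs. Their main theorem bounds the Dobrushin coefficient by
\begin{equation}\label{eq:Xi}
 \Xi(\varepsilon,c)\coloneqq
 \min\bigg\{\frac{e^\varepsilon-1}{e^\varepsilon(1-Nc)+1},\,1\bigg\}.
\end{equation}
Their proof first reduces the problem to kernels with two outputs and then
compares two rows of such a kernel.

Here we work with the columns of the original kernel. The Dobrushin
coefficient has two elementary upper bounds, one in terms of the column maxima
and one in terms of the column minima. Summing the privacy constraint over the
columns shows that these two bounds cannot both be large.

\subsection{Contributions}
The bound \eqref{eq:Xi} is due to \cite{GSOS}, and our contribution is the
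proof in Section~\ref{sec:main}. It covers all parameters and all pairs of
input distributions, and it invokes no outside result. We then verify
tightness, including a range of parameters for odd $N$ in which the
construction of \cite[Remark~2]{GSOS} is not a stochastic matrix.
Section~\ref{sec:general} treats general alphabets and is not needed for the
main theorem.

\section{Preliminaries}
Until Section~\ref{sec:general}, the input alphabet is $\X=\{1,\dots,N\}$ with
$N\geq2$, and the output alphabet $\Y$ is finite. The set of distributions on
$\X$ is $\mathcal P(\X)$. A kernel $K$ is a stochastic matrix with rows
$K_x=K_{Y|X=x}$. For any $v\in\mathbb R^N$, we put
$(K\circ v)(y)=\sum_x v(x)K_x(y)$.

\subsection{Total Variation and Contraction Coefficients}
Let $\TV(P\|Q)=\frac12\|P-Q\|_1$. For $\mathcal P\subseteq\mathcal P(\X)$,
define
\begin{equation*}
 \eta^{\mathcal P}_\TV(K)\coloneqq
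 \sup_{\substack{P,Q\in\mathcal P\\ P\neq Q}}
 \frac{\|K\circ(P-Q)\|_1}{\|P-Q\|_1},
\end{equation*}
where an empty supremum is zero. The Dobrushin coefficient $\eta_\TV(K)$ is
the case $\mathcal P=\mathcal P(\X)$. By definition,
$\eta^{\mathcal P}_\TV(K)\leq\eta_\TV(K)$ for every $\mathcal P$.

\subsection{Pointwise Maximal Leakage}
Given a prior $P_X$ of full support, the PML of an output $y$ of positive
probability is \cite{PML}
\begin{equation*}
 \ell_{K\times P_X}(X\to y)=\log\frac{\max_xK_x(y)}{(K\circ P_X)(y)}.
\end{equation*}
For $0<c\leq1/N$, let $\Qc$ be the set of priors with $P_X(x)\geq c$ for all
$x$. Requiring leakage at most $\varepsilon$ on this set gives the following
class of kernels.

\begin{definition}[{\cite[Def.~2]{GSOS}}]
A kernel $K$ satisfies \emph{$(\varepsilon,c)$-PML}, written $K\in\Mc$, if for
all $y\in\Y$ and all $P_X\in\Qc$,
\begin{equation}\label{eq:pml}
 \max_xK_x(y)\leq e^\varepsilon(K\circ P_X)(y).
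\end{equation}
\end{definition}

\subsection{Related Work}
The upper bound in \cite{GSOS} is obtained by choosing an optimal event and
merging the outputs into two symbols, which preserves privacy by the
post-processing property of PML. Two linear privacy constraints are then added
for each pair of rows, and Dobrushin's two-point formula \cite{Dob} concludes
the argument. The regime $\varepsilon\geq\log\frac{2}{Nc}$ is treated
separately, with sharpness derived from maximal correlation and a theorem of
Ahlswede and G\'acs \cite{AG}. Of these ingredients we keep only the linear
constraint \cite[Lemma~4]{GSOS}, which we rederive in one sentence as
\eqref{eq:column}.

The two estimates that replace the rest are known, and we reprove them in
\eqref{eq:three}. The bound $\eta_\TV(K)\leq1-\sum_y\min_xK_x(y)$ is Doeblin's
classical estimate (see \cite[Thm.~1]{MS}), and subtracting a common vector
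from all rows is the standard device behind it. The bound
$\eta_\TV(K)\leq\sum_y\max_xK_x(y)-1$ appears in Diaz, Sankar and Kairouz
\cite[Thm.~3]{DSK}. That paper is the closest to ours in method, since it also
proves the LDP bound by summing a pointwise inequality over the outputs.

In a later paper, Grosse et al.\ extend the bound to general alphabets and
report its tightness \cite[Thm.~3]{GSOS2}. We have not examined the proof
given there, so our step-by-step comparison is with \cite{GSOS}.

\section{Dobrushin Coefficients under a PML Constraint}\label{sec:main}
The quantity studied in \cite{GSOS} is
\begin{equation*}
 \eta_\TV(\varepsilon,c)\coloneqq\sup_{K\in\Mc}\eta_\TV^{\Qc}(K),
\end{equation*}
where the output alphabet may vary with $K$.

\begin{theorem}[{\cite[Thm.~1]{GSOS}}]\label{thm:main}
For $\varepsilon\geq0$ and $0<c\leq1/N$, every $K\in\Mc$ satisfies
$\eta_\TV(K)\leq\Xi(\varepsilon,c)$. In particular,
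$\eta_\TV(\varepsilon,c)\leq\Xi(\varepsilon,c)$.
\end{theorem}

\begin{IEEEproof}
Write $\eta=\eta_\TV(K)$ and $\lambda=1-Nc\geq0$. Let $M(y)$ and $m(y)$ be the
largest and smallest entries of column $y$. A difference $v$ of two
distributions sums to zero, so for any $r\in\mathbb R^{\Y}$,
\begin{equation*}
 \|K\circ v\|_1=\Big\|\sum_xv(x)(K_x-r)\Big\|_1
 \leq\|v\|_1\max_x\|K_x-r\|_1.
\end{equation*}
The choices $r=0$, $r=M$ and $r=m$ give
\begin{equation}\label{eq:three}
 \eta\leq1,\quad \eta\leq\sum_yM(y)-1,\quad \eta\leq1-\sum_ym(y).
\end{equation}
For each $y$, apply \eqref{eq:pml} to the prior that puts mass $c$ on every
input and the remaining mass $\lambda$ on an input attaining $m(y)$:
\begin{equation}\label{eq:column}
 M(y)\leq e^\varepsilon\Big(c\sum_xK_x(y)+\lambda\,m(y)\Big).
\end{equation}
Sum over $y$ and use \eqref{eq:three} on both sides to get
\begin{equation*}
 1+\eta\leq e^\varepsilon\big(Nc+\lambda(1-\eta)\big)
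 =e^\varepsilon(1-\lambda\eta).
\end{equation*}
Hence $\eta\leq(e^\varepsilon-1)/(e^\varepsilon\lambda+1)$.
\end{IEEEproof}

\begin{remark}
The proof explains the form of \eqref{eq:Xi}. Let $\tau=\sum_ym(y)$ be the
Doeblin coefficient and let $\tau_{\max}=\sum_yM(y)$, whose logarithm is the
maximal leakage \cite{IWK}. The sum of \eqref{eq:column} over $y$ reads
\begin{equation*}
 (\tau_{\max}-1)+e^\varepsilon\lambda\,(1-\tau)\leq e^\varepsilon-1.
\end{equation*}
Both $\tau_{\max}-1$ and $1-\tau$ are at least $\eta_\TV(K)$. The fraction in
\eqref{eq:Xi} bounds their weighted mean, and its denominator is the sum of
the weights $1$ and $e^\varepsilon\lambda$.
\end{remark}

The last two bounds in \eqref{eq:three} are exact when two rows contain all
column maxima and minima. This suggests an optimal mechanism. For $t=1$, it is
the kernel used in the proof of \cite[Thm.~2]{GSOS}.

\begin{proposition}\label{prop:tight}
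Let $\varepsilon\geq0$, $0<c\leq1/N$ and $t=\Xi(\varepsilon,c)$. Define
$K^*=[p,1-p]$ by
\begin{equation*}
 p=\Big[\frac{1+t}2,\ \frac{1-t}2,\ \frac12,\dots,\frac12\Big]^\top
 \in[0,1]^N.
\end{equation*}
Then $K^*\in\Mc$ and $\eta_\TV(K^*)=t$. If $c<1/N$, then also
$\eta_\TV(\varepsilon,c)=t$.
\end{proposition}

\begin{IEEEproof}
Each column of $K^*$ has sum $N/2$, maximum $(1+t)/2$ and minimum $(1-t)/2$.
With $\lambda=1-Nc$, every $P_X\in\Qc$ therefore satisfies
\begin{equation*}
 (K^*\circ P_X)(y)\geq\frac{Nc}2+\lambda\frac{1-t}2
 =\frac{1-\lambda t}2\geq e^{-\varepsilon}\frac{1+t}2,
\end{equation*}
where the last step is $t(e^\varepsilon\lambda+1)\leq e^\varepsilon-1$. Thus
$K^*\in\Mc$. If $P-Q=(s,-s,0,\dots,0)$ with $s>0$, then
$K^*\circ(P-Q)=(st,-st)$, so the contraction ratio is $t$. Such a pair exists
in $\mathcal P(\X)$, and it exists in $\Qc$ when $c<1/N$.
Theorem~\ref{thm:main} gives the matching upper bounds.
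\end{IEEEproof}

\begin{remark}
For $c=1/N$, the set $\Qc$ is a single point, so only the unrestricted
coefficient is informative. For $\varepsilon\geq\log\frac2{Nc}$, we have
$t=1$, and $K^*$ transmits the inputs $1$ and $2$ without noise. It then
preserves every $f$-divergence between distributions on these two inputs,
which gives the absence of contraction stated in \cite[Thm.~2]{GSOS}.
\end{remark}

\begin{example}[Odd alphabets]
The mechanism in \cite[Remark~2]{GSOS} has a first column with the two values
\begin{equation*}
 \frac{e^\varepsilon(1-cq)}{e^\varepsilon\lambda+1}
 \quad\text{and}\quad
 \frac{1-e^\varepsilon cq}{e^\varepsilon\lambda+1},
\end{equation*}
where $q\in\{1,\dots,N-1\}$. Both lie in $[0,1]$ only if
$e^\varepsilon c\max\{q,N-q\}\leq1$. No $q$ qualifies when $N$ is odd and
$\frac2{(N+1)c}<e^\varepsilon<\frac2{Nc}$. For instance, take $N=3$, $c=1/4$
and $e^\varepsilon=5/2$. Then $q=1$ produces the entry $15/13$, and $q=2$
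produces $-2/13$. Proposition~\ref{prop:tight} attains
$\Xi(\varepsilon,c)=12/13$ with $p=[25/26,\,1/26,\,1/2]^\top$.
\end{example}

\section{Extension to General Alphabets}\label{sec:general}
Now let $\X$ and $\Y$ be standard Borel spaces and let $\mu$ be a finite
nonzero measure on $\X$. Fix $\varepsilon\geq0$ and $0<c\leq1/\mu(\X)$, and
put $\lambda=1-c\mu(\X)$. Here $\TV(P\|Q)=\sup_E|P(E)-Q(E)|$, and $\Qc$
consists of the distributions with a $\mu$-density of at least $c$. The PML is
the R\'enyi divergence of order infinity of the posterior from the prior. Thus
$(\varepsilon,c)$-PML requires, for every $R\in\Qc$,
\begin{equation}\label{eq:post}
 R_{X|Y=y}\leq e^\varepsilon R\quad\text{for $(K\circ R)$-almost all }y.
\end{equation}

Column extrema need not be attained in this setting. We avoid them by reading
the two inequalities in the proof of \cite[Thm.~3]{GSOS} as the nonnegativity
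of two measures. The argument does not need the standing assumptions of
\cite{GSOS2} that the rows of $K$ have a common dominating measure and that
suprema over inputs equal essential suprema.

\begin{theorem}[{cf.\ \cite[Thm.~3]{GSOS2}}]
If $K$ satisfies \eqref{eq:post} for every $R\in\Qc$, then for all
distributions $P,Q\ll\mu$,
\begin{equation*}
 \TV(K\circ P\|K\circ Q)\leq
 \min\Big\{\frac{e^\varepsilon-1}{e^\varepsilon\lambda+1},1\Big\}\TV(P\|Q).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let $R\in\Qc$. Integrating \eqref{eq:post} over an event $E\subseteq\Y$ gives
$\int_FK_x(E)\,R(dx)\leq e^\varepsilon R(F)\,(K\circ R)(E)$ for every event
$F\subseteq\X$. Hence $K_x(E)\leq e^\varepsilon(K\circ R)(E)$ for $R$-almost
all $x$, and so for $\mu$-almost all $x$, since $R\geq c\mu$. Therefore
\begin{equation}\label{eq:dom}
 K\circ V\leq e^\varepsilon K\circ R
 \quad\text{for every distribution }V\ll\mu.
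\end{equation}

We may assume $\delta=\TV(P\|Q)>0$. Normalizing the positive and negative
parts of $P-Q$ gives $P-Q=\delta(V-W)$ with distributions $V,W\ll\mu$. By
\eqref{eq:dom},
\begin{align*}
 A&=e^\varepsilon K\circ(c\mu+\lambda V)-K\circ W,\\
 B&=e^\varepsilon K\circ(c\mu+\lambda W)-K\circ V
\end{align*}
are nonnegative measures. Each has total mass $e^\varepsilon-1$, so
$|A(E)-B(E)|\leq e^\varepsilon-1$ for every $E$. Since
\begin{equation*}
 A-B=(e^\varepsilon\lambda+1)(K\circ V-K\circ W),
\end{equation*}
the distance $\TV(K\circ V\|K\circ W)$ is at most
$(e^\varepsilon-1)/(e^\varepsilon\lambda+1)$. It is also at most $1$.
Multiplying by $\delta$ proves the claim.
\end{IEEEproof}

\end{document}
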